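# A short proof of the convergence theorem for an algorithm of multivariate isotonic regression

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Multivariate isotonic regression is the weighted least squares estimation of vectors subject to an order restriction. It was introduced by Sasabuchi, Inutsuka and Kulatunga [11]; for the univariate theory see Robertson, Wright and Dykstra [10]. In [12], Sasabuchi et al. compute it by revising the rows of a matrix in turn. Their convergence theorem has three parts [12, Theorems 4.1–4.3]:

1. If the approximations converge, their limit is the regression.
2. If a constant $b$ determined by the weights is at most one, their successive differences are at most $b^{n-1}$ times the first, in the maximum norm.
3. If $b<1$, they converge, with an explicit error bound.

The proof in [12] uses two separate results of [11]. The first part rests on a characterization of the regression, and the other two on the fact that univariate isotonic regression does not increase distances in the maximum norm. This fact is usually derived from the max–min formula [10, Chapter 1], as in Pananjady and Samworth [8]. Yang and Barber [14] give another proof for the simple order with equal weights.

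Convergence itself is known to need no condition on $b$. The algorithm is a block coordinate descent method (Bertsekas [2, section 2.7]), and geometric rates for the objective function are given by Li et al. [6] and Park [9]. See also Nomakuchi and Shi [7], as reported in [12], and Hansohm and Hu [3] for a different algorithm. The general rates are not the maximum norm bounds of [12], which depend on the order structure.

The purpose of this paper is to derive all three parts from one inequality, proved in a few lines from the definitions. It contains a parameter $c\ge0$. The choice $c=0$ gives the first part, and one other choice gives the rest. We need neither of the two results of [11], nor the max–min formula, nor the decomposition of the objective function used in [12]. We also obtain the second and third parts with a constant $\beta\le b$ in place of $b$.

The device behind the inequality is borrowed. Testing with a truncated difference is Stampacchia's method (see [5]), and transferring it from one function to the other occurs in Bénilan and Crandall [1]. The related exchange of minimum and maximum is that of Topkis [13], and is applied to isotonic regression in [4, Appendix A.2.4]. The passage from one row to a whole cycle is the classical Gauss–Seidel argument, also used in [12]. Our contribution is to reduce the whole theorem to a single use of this device.

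Section 2 contains the definitions and the inequality. We recall the algorithm in section 3 and prove the convergence theorems in section 4.

## 2 Definitions and a basic inequality

Fix a partial order $\ll$ on $K=\{1,\dots,k\}$, vectors $x_1,\dots,x_k\in\mathbb R^p$ with $p\ge2$, and $p\times p$ positive definite matrices $\Lambda_1,\dots,\Lambda_k$. Put $Q_\nu=\Lambda_\nu^{-1}=(q_{\nu ij})$. For a $p\times k$ matrix $\theta=(\theta_{i\nu})$, write $\theta^i$ for its $i$-th row and $\theta_\nu$ for its $\nu$-th column, and let

$$L(\theta)=\sum_{\nu=1}^k(x_\nu-\theta_\nu)'Q_\nu(x_\nu-\theta_\nu),\qquad \|\theta\|_\infty=\max_{i,\nu}|\theta_{i\nu}|.$$

DEFINITION 2.1. A row $(\eta_1,\dots,\eta_k)$ is *isotonic* if $\eta_\mu\le\eta_\nu$ whenever $\mu\ll\nu$. A matrix is *isotonic* if all its rows are.

DEFINITION 2.2. The *multivariate isotonic regression* $\hat\theta$ is the minimizer of $L$ among isotonic matrices.

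DEFINITION 2.3. A matrix is *$i$-optimal* if its $i$-th row is isotonic and $L$ cannot be decreased by replacing that row with another isotonic row. The other rows need not be isotonic.

The isotonic rows form a closed convex set. As a positive definite quadratic function, $L$ has exactly one minimizer on every nonempty closed convex set. Hence $\hat\theta$ exists and is unique, and it is plainly $i$-optimal for every $i$. A limit of $i$-optimal matrices is $i$-optimal, since Definition 2.3 consists of non-strict inequalities between continuous functions.

LEMMA 2.1. *Let $y$ and $z$ be $i$-optimal, let $d=y-z$, and for $c\ge0$ put*

$$h_\nu=\operatorname{sgn}(d_{i\nu})\max\{|d_{i\nu}|-c,\,0\},\qquad \nu=1,\dots,k.$$

*Then*

$$\sum_{\nu=1}^k h_\nu\,(Q_\nu d_\nu)_i\le0. \tag{2.1}$$

PROOF. Writing med for the median of three numbers, we have

$$y_{i\nu}-h_\nu=\operatorname{med}(z_{i\nu}-c,\;y_{i\nu},\;z_{i\nu}+c),\qquad z_{i\nu}+h_\nu=\operatorname{med}(y_{i\nu}-c,\;z_{i\nu},\;y_{i\nu}+c).$$

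The median is nondecreasing in each argument, so the rows $y^i-h$ and $z^i+h$ are isotonic. By convexity, so are $y^i-th$ and $z^i+th$ for $0<t\le1$. Let $H$ be the matrix with $i$-th row $h$ and zeros elsewhere. Since $y$ and $z$ are $i$-optimal,

$$0\le L(y-tH)-L(y)+L(z+tH)-L(z)=-2t\sum_\nu h_\nu(Q_\nu d_\nu)_i+2t^2\sum_\nu q_{\nu ii}h_\nu^2 .$$

Divide by $t$ and let $t\downarrow0$. □

## 3 The algorithm for computing multivariate isotonic regression

For a $p\times k$ matrix $u$, let $P_iu$ be the unique $i$-optimal matrix which agrees with $u$ outside the $i$-th row. One cycle of the algorithm of [12] is the map

$$T=P_p\circ\cdots\circ P_1,$$

and the approximations are

$$\theta^{(n+1)}=T\theta^{(n)},\qquad n=1,2,\dots.$$

In [12] the first approximation $\theta^{(1)}$ is an arbitrary $p$-optimal matrix. We allow it to be any matrix. Since $\hat\theta$ is $i$-optimal for every $i$, we have $T\hat\theta=\hat\theta$.

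In practice, the $i$-th row of $P_iu$ is computed as the univariate isotonic regression of the numbers $x_{i\nu}+q_{\nu ii}^{-1}\sum_{j\ne i}q_{\nu ij}(x_{j\nu}-u_{j\nu})$ with weights $q_{\nu ii}$. Our proofs do not use this description.

## 4 Convergence of the algorithm

We first take $c=0$ in Lemma 2.1.

THEOREM 4.1. *If $\theta^{(\infty)}=\lim_{n\to\infty}\theta^{(n)}$ exists, then $\theta^{(\infty)}=\hat\theta$.*

PROOF. The $i$-optimal matrix $P_i\cdots P_1\theta^{(n)}$ takes its first $i$ rows from $\theta^{(n+1)}$ and the others from $\theta^{(n)}$, so it tends to $\theta^{(\infty)}$. Thus $\theta^{(\infty)}$, like $\hat\theta$, is $i$-optimal for every $i$. For $d=\theta^{(\infty)}-\hat\theta$ and $c=0$, the sum of (2.1) over $i$ reads $\sum_\nu d_\nu'Q_\nu d_\nu\le0$. Hence $d=0$. □

For the order of convergence, define

$$\beta=\max_{i,\nu}\ q_{\nu ii}^{-1}\sum_{j\ne i}|q_{\nu ij}|.$$

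The constant of [12] is

$$b=(p-1)^{1/2}\max_{i,\nu}\|\Lambda_{\nu(i)}^{-1}\lambda_{\nu(i)}\|.$$

Here $\|\cdot\|$ is the Euclidean norm, $\Lambda_{\nu(i)}$ is $\Lambda_\nu$ without its $i$-th row and column, and $\lambda_{\nu(i)}$ is the $i$-th column of $\Lambda_\nu$ without its $i$-th element. The off-diagonal elements in the $i$-th column of $\Lambda_\nu Q_\nu=I$ give

$$\Lambda_{\nu(i)}^{-1}\lambda_{\nu(i)}=-(q_{\nu ij}/q_{\nu ii})_{j\ne i}. \tag{4.1}$$

So $\beta\le b$ by the Cauchy–Schwarz inequality. The bounds in the next two theorems are nondecreasing in $\beta$, and therefore imply Theorems 4.2 and 4.3 of [12]. We read $\beta^0$ as $1$.

THEOREM 4.2. *If $\beta\le1$, then $\|Tu-Tv\|_\infty\le\beta\|u-v\|_\infty$ for all $p\times k$ matrices $u$ and $v$. In particular,*

$$\|\theta^{(n)}-\theta^{(n+1)}\|_\infty\le\beta^{n-1}\|\theta^{(1)}-\theta^{(2)}\|_\infty,\qquad n=1,2,\dots.$$

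PROOF. Suppose that $\|u-v\|_\infty\le\delta$, and apply Lemma 2.1 to $y=P_iu$ and $z=P_iv$ with $c=\beta\delta$. We have $|d_{j\nu}|\le\delta$ for $j\ne i$, and $h_\nu d_{i\nu}=h_\nu^2+c|h_\nu|$. Therefore

$$0\ge\sum_\nu h_\nu(Q_\nu d_\nu)_i\ge\sum_\nu q_{\nu ii}\bigl(h_\nu d_{i\nu}-\beta\delta|h_\nu|\bigr)=\sum_\nu q_{\nu ii}h_\nu^2 .$$

Hence $h=0$, which means that the revised $i$-th rows are within $\beta\delta$ of each other.

As $\beta\le1$, two matrices which begin a cycle within $\delta$ of each other remain so after every step. At the end of the cycle every row has been revised, so they are within $\beta\delta$. □

THEOREM 4.3. *If $\beta<1$, then $\theta^{(n)}$ converges to $\hat\theta$, and*

$$\|\theta^{(n)}-\hat\theta\|_\infty\le(1-\beta)^{-1}\beta^{n-1}\|\theta^{(1)}-\theta^{(2)}\|_\infty,\qquad n=1,2,\dots.$$

PROOF. Put $e_n=\|\theta^{(n)}-\hat\theta\|_\infty$. Since $T\hat\theta=\hat\theta$, Theorem 4.2 gives $e_n\le\beta^{n-1}e_1$. The triangle inequality then gives $e_1\le\|\theta^{(1)}-\theta^{(2)}\|_\infty+\beta e_1$, and the bound follows. □

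This completes the proof of the convergence theorem. We also recover Corollary 4.1 of [12], by the same calculation as there.

COROLLARY 4.1. *Suppose that each $\Lambda_\nu$ has diagonal elements $\sigma_\nu^2$ and off-diagonal elements $\sigma_\nu^2\rho_\nu$, where $-(2p-3)^{-1}<\rho_\nu<1$. Then Theorem 4.3 applies, with*

$$\beta=b=\max_\nu\frac{(p-1)|\rho_\nu|}{1+(p-2)\rho_\nu}.$$

PROOF. Every element of the vector (4.1) equals $\rho_\nu/\{1+(p-2)\rho_\nu\}$, and the denominator is positive. This gives the formula. The inequality $(p-1)|\rho_\nu|<1+(p-2)\rho_\nu$ is equivalent to the assumed range of $\rho_\nu$. □

REMARK. The condition $\beta<1$ can hold when $b<1$ fails. Let $p=3$, and let every $\Lambda_\nu$ be the correlation matrix in which the first two coordinates have correlation $\rho$ and the third is uncorrelated with them. Then $\beta=|\rho|$ and $b=\sqrt2\,|\rho|$.

Theorem 4.1, taken alone, also has a standard proof of comparable length, in which one passes to the limit in the first order condition for each row (cf. [2, section 2.7]). The simplification claimed here concerns the three theorems together. The same few lines that identify the limit give the maximum norm bounds, so no theory of univariate isotonic regression has to be developed first.

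## References

[1] Ph. Bénilan and M. G. Crandall, Completely accretive operators, in: Semigroup Theory and Evolution Equations (Delft, 1989), Lecture Notes in Pure and Appl. Math. **135**, Dekker, New York, 1991, 41–75.

[2] D. P. Bertsekas, Nonlinear Programming, 2nd ed., Athena Scientific, Belmont, 1999.

[3] J. Hansohm and X. Hu, A convergent algorithm for a generalized multivariate isotonic regression problem, Statist. Papers **53** (2012), 107–115.

[4] A. Jain, K. Zhang and S. Bates, Isotonic survival regression: calibrated survival distributions from deep Cox models, arXiv:2605.16571.

[5] D. Kinderlehrer and G. Stampacchia, An Introduction to Variational Inequalities and Their Applications, Academic Press, New York, 1980.

[6] X. Li, T. Zhao, R. Arora, H. Liu and M. Hong, On faster convergence of cyclic block coordinate descent-type methods for strongly convex minimization, J. Mach. Learn. Res. **18** (2018), 1–24.

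[7] K. Nomakuchi and N-Z. Shi, A test for a multiple isotonic regression problem, Biometrika **75** (1988), 181–184.

[8] A. Pananjady and R. J. Samworth, Isotonic regression with unknown permutations: statistics, computation, and adaptation, arXiv:2009.02609.

[9] J. Park, A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization, arXiv:2612.49630.

[10] T. Robertson, F. T. Wright and R. L. Dykstra, Order Restricted Statistical Inference, John Wiley, New York, 1988.

[11] S. Sasabuchi, M. Inutsuka and D. D. S. Kulatunga, A multivariate version of isotonic regression, Biometrika **70** (1983), 465–472.

[12] S. Sasabuchi, M. Inutsuka and D. D. S. Kulatunga, An algorithm for computing multivariate isotonic regression, Hiroshima Math. J. **22** (1992), 551–560.

[13] D. M. Topkis, Minimizing a submodular function on a lattice, Oper. Res. **26** (1978), 305–321.

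[14] F. Yang and R. F. Barber, Contraction and uniform convergence of isotonic regression, arXiv:1706.01852.
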